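# A Characterization of Size-Independent Stability in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson showed that a linear program stays solvable, with a Lipschitz error bound, under small changes in its data exactly when its primal and dual optimal sets are nonempty and bounded. We determine when the constant and the radius of this bound can be chosen uniformly over a family of programs of unlimited size. The main result concerns errors in the maximum norm, for programs with bounded coefficients that are locally coupled in a network of subexponential growth. Time-varying multi-period programs with bounded period size and bounded lags are examples. Three conditions are together necessary and sufficient: nonempty and uniformly bounded optimal sets, uniform strict complementarity, and a uniform lower bound on the nonzero singular values of the optimal submatrix. The effect of a perturbation then decays exponentially with distance. Solutions need not be unique. A parallel characterization holds in the Euclidean norm for arbitrary programs with normalized data. Both rest on a dimension-free form of the Goldman–Tucker theorem, whose bound is doubly exponential, and necessarily so in the Euclidean case.

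---

WE CONSIDER the dual pair

$$\min\ \langle c,x\rangle,\qquad Ax-b\in Q^*,\quad x\in P, \tag{P}$$

$$\max\ \langle u,b\rangle,\qquad c-A^Tu\in P^*,\quad u\in Q. \tag{D}$$

Each of $P$ and $Q$ is a finite product of lines and non-negative half-lines, and the asterisk marks the dual cone. Equations and free variables are thus admitted as they stand. To treat both problems at once, put

$$z=(x,u),\quad M=\begin{bmatrix}0&-A^T\\ A&0\end{bmatrix},\quad q=(c,-b),\quad K=P\times Q,\quad w(z)=Mz+q .$$

Let $V$ index the coordinates of $z$, and let $V_+$ index those with a sign constraint. We call $z$ *feasible* if $z\in K$ and $w(z)\in K^*$. Its duality gap is $\langle z,w(z)\rangle=\langle q,z\rangle$. The set $S$ of feasible points with zero gap is the product of the two optimal sets.

Fix a norm on $\mathbb R^V$ and the induced norm on matrices. The program is *$(\varepsilon,\gamma)$-stable* if, whenever new data $A',b',c'$ satisfy $\varepsilon':=\|M'-M\|+\|q'-q\|\le\varepsilon$, the new solution set $S'$ is nonempty and

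$$\operatorname{dist}(z',S)\le\gamma\varepsilon'\qquad\text{for every }z'\in S'.$$

Extending work of Williams [16], Robinson [13, Theorem 1] proved that three statements are equivalent: $S$ is nonempty and bounded; the program stays solvable under all small changes in $b$ and $c$; the program is $(\varepsilon,\gamma)$-stable for some positive $\varepsilon$ and $\gamma$.

His constants come from Hoffman's theorem [7], and for a large model they may be useless. Take an odd number $T\ge3$ of periods arranged in a cycle, and minimize $\sum x_t$ subject to $x_t+x_{t-1}\ge1$ and $x_t\ge0$. The solution $x_t=u_t=\frac12$ is unique and nondegenerate. Yet $x'_t=\frac12+\frac12(-1)^t\cos(\pi t/T)$ becomes optimal when each requirement is changed by at most $\pi/(2T)$, and $x'_0=1$.

We therefore call a family of programs *uniformly stable* if one pair $(\varepsilon,\gamma)$ serves for all its members, and we ask which families have this property.

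Earlier quantitative results answer neighboring questions. Renegar's distance to infeasibility [12] controls the optimal value and the size of solutions, but not their displacement. Mangasarian and Shiau [10] gave Lipschitz constants for changes in the right-hand side. Cánovas, Hantoute, Parra, and Toledo [1] studied the best $\gamma$ for a fixed program in the limit $\varepsilon\to0$. Xiong and Freund [17] identified the least change in $c$ that creates a new optimal point. The closest size-independent result we know is that of Shin, Anitescu, and Zavala [14], who proved exponential decay of sensitivity for nonlinear programs on graphs. Their hypotheses, second-order sufficiency and linear independence of active constraints, are sufficient conditions, and in a linear program they force both solutions to be unique.

We go beyond this work in two respects. Our conditions are necessary as well as sufficient, and they allow optimal sets of any dimension. The least expected part is the necessity of uniform strict complementarity. It has no counterpart in quadratic programming, where $\min\{x^2\mid x\ge0\}$ is perfectly stable.

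The main theorem concerns the following class. Fix a nondecreasing function $\Gamma\ge1$ with $s^{-1}\log\Gamma(s)\to0$ as $s\to\infty$. A program is *$\Gamma$-local* if all entries of $A,b,c$ lie in $[-1,1]$ and $V$ carries a pseudometric $d$ such that

$$M_{vv'}=0\ \text{ when }d(v,v')>1,\qquad \#\{v'\mid d(v,v')\le s\}\le\Gamma(s)\ \text{ for all }v,s.$$

Multi-period programs with bounded coefficients, period size, and lags are of this kind, however their data vary in time. So are the analogous programs on grids of any fixed dimension. The perturbation $A'-A$ need not be local.

## 1. PRINCIPAL RESULTS

We need some notation and four lemmas. Suppose $S\neq\emptyset$. By the theorem of Goldman and Tucker [4], some $z^*\in S$, with $w^*=w(z^*)$, has $z^*_v+w^*_v>0$ for all $v\in V_+$. Put $\beta=\{v\mid w^*_v>0\}$ and $\alpha=V\setminus\beta$. These sets do not depend on the choice of $z^*$. The rows and columns of $A$ indexed by $\alpha$ form the *optimal submatrix* $A_*$, which has the same nonzero singular values as $M_{\alpha\alpha}$. Subvectors are extended by zero when necessary.

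Define affine maps of $\mathbb R^V$ by

$$f(z)=(z_\alpha,\ w(z)_\beta),\qquad g(z)=(w(z)_\alpha,\ z_\beta).$$

Then $S=\{z\mid g(z)=0,\ f(z)\ge0\text{ on }V_+\}$, and $f(z)=z+w(z)$ on $S$. Since $M$ is skew-symmetric, all $z$ and $z'$ satisfy

$$\langle f(z),g(z')\rangle+\langle f(z'),g(z)\rangle=\langle q,z\rangle+\langle q,z'\rangle. \tag{1}$$

With a dagger denoting the pseudoinverse, let

$$Ly=\big(M_{\alpha\alpha}^\dagger(y_\alpha-M_{\alpha\beta}y_\beta),\ y_\beta\big).$$

We have $w(z)_\alpha-M_{\alpha\beta}z_\beta=M_{\alpha\alpha}(z-z^*)_\alpha$, which lies in the range of $M_{\alpha\alpha}$. Hence

$$g(z^0)=0\qquad\text{for } z^0:=z-Lg(z). \tag{2}$$

For $a\ge0$ supported on $V_+$, define the *margin* $m(a)=\sup_{z\in S}\langle a,z+w(z)\rangle$. The Goldman–Tucker theorem says that $m(a)>0$ when $a\ne0$. Part (iii) of our first lemma bounds the margin below without reference to the dimension. Its last step uses Hilbert's inequality [6, Sec. 8.12]: the matrix with entries $1/(k-l)$ off the diagonal, and zeros on it, has Euclidean operator norm at most $\pi$. Testing a triangular pattern against this matrix is a device of Kwapień and Pełczyński [9].

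**Lemma 1.** *Let $\|\cdot\|$ be the maximum norm or the Euclidean norm. Suppose that $\|M\|\le\Lambda$ and $\|q\|\le1$, and that the program is $(\varepsilon,\gamma)$-stable for changes in $b$ and $c$ alone, where $\varepsilon\le1$ and $\gamma,\Lambda\ge1$.*

*(i) Every $z\in S$ has $\|z\|\le\gamma$.*

*(ii) Every $\xi\in\mathbb R^\alpha$ has $\operatorname{dist}(\xi,\ker M_{\alpha\alpha})\le\gamma\|M_{\alpha\alpha}\xi\|$.*

*(iii) Let $\sigma\in(0,1]$ be a lower bound for the nonzero singular values of $A_*$. Let $a\ge0$ be a Euclidean unit vector supported on $V_+$; for the maximum norm, assume that it is a coordinate vector. Then, with an absolute constant $C_0$,*

$$m(a)\ge\varepsilon\exp\big(-\exp(C_0\Lambda^6\gamma^2/\sigma)\big).$$

*Proof.* Write $S(e)$ for the solution set when $q$ is replaced by $q+e$.

(i) By Robinson's theorem $R=\max_{z\in S}\|z\|$ is finite. Since $S(\varepsilon q)=(1+\varepsilon)S$, we have $(1+\varepsilon)R\le R+\gamma\varepsilon$.

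(ii) For small $t>0$ the point $z^*+t\xi$ lies in $S(-tM_{\alpha\alpha}\xi)$, while $S\subset z^*+\ker M_{\alpha\alpha}$.

(iii) By skew-symmetry, $\|M\|_2\le\Lambda$ in either case. The linear parts of $f$ and $g$ have norm at most $2\Lambda$, both for $\|\cdot\|$ and for $\|\cdot\|_2$. Put $G=4\Lambda^2\gamma$ and $\rho=\varepsilon/(4\Lambda)$.

*Step 1: a Euclidean growth estimate.* Let

$$\varphi(p)=\sup\{\langle p,g(z)\rangle-\langle q,z\rangle\mid z\text{ feasible}\}.$$

Evaluating $\varphi(p)$ amounts to minimizing $\langle q+e,z\rangle$, where $e=Mp_\alpha-p_\beta$ and $\|e\|\le2\Lambda\|p\|$. Split $e=(e_1,e_2)$ conformably with $(x,u)$. The feasible set is a product. So if $\|p\|_2\le2\rho$, minimizers exist, and each consists of the $x$-part of a point of $S((e_1,0))$ and the $u$-part of a point of $S((0,e_2))$. Each minimizer $z$ therefore satisfies $\operatorname{dist}(z,S)\le\gamma\|e\|$, and hence $\|g(z)\|\le G\|p\|$.

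The convex function $\varphi$ is finite for $\|p\|_2\le2\rho$, so it is continuous on the ball $\|p\|_2\le\rho$. Let $\bar p$ maximize $\varphi(p)-G\|p\|_2^2$ on that ball, and let $\bar z$ attain $\varphi(\bar p)$. Then $\bar p$ also maximizes $\langle p,g(\bar z)\rangle-G\|p\|_2^2$ on the ball. Thus $\bar p=\tau g(\bar z)$ with $0\le\tau\le1/(2G)$. It follows that $\|\bar p\|\le\frac12\|\bar p\|$, so $\bar p=0$.

As $\varphi(0)=0$, we obtain $\varphi(p)\le G\|p\|_2^2$ on the ball. Taking $p$ of length $t$ in the direction of $g(z)$ gives

$$\|g(z)\|_2\le\langle q,z\rangle/t+Gt\qquad(z\text{ feasible},\ 0<t\le\rho). \tag{3}$$

*Step 2: feasible points at every scale above the margin.* Let $m(a)\le t\le\rho$, and put $e=t(Ma-a)$, so that $\|e\|\le2\Lambda t$. Choose $z'\in S(e)$, and let $w'=w(z')+e$ and $z_t=z'+ta$. Then $w(z_t)=w'+ta$. Hence $z_t$ is feasible, both $f(z_t)$ and $g(z_t)$ are at least $ta$ on $V_+$, and $g(z_t)$ vanishes off $V_+$.

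We have $\langle z',w'\rangle=0$, $\langle a,e\rangle=-t$, and $\operatorname{dist}(z',S)\le2\Lambda\gamma t$. Also $\langle a,y\rangle\le\|y\|$ for all $y$, by the assumption on $a$. Therefore

$$\langle q,z_t\rangle=\langle z'+ta,w'+ta\rangle=t\langle a,z'+w(z')\rangle\le t\,(m(a)+Gt)\le2Gt^2 .$$

By (3), $\|g(z_t)\|_2\le3Gt$.

*Step 3: counting the scales.* With $z^0$ as in (2), we have $f(z)-f(z^0)=Jg(z)$ for a matrix $J$ with $\|J\|_2\le2\Lambda\|L\|_2\le6\Lambda^2/\sigma$. Applied to $(z^0,z^0)$, identity (1) gives $\langle q,z^0\rangle=0$. Applied to $(z^0,z')$, it then gives $\langle f(z^0),g(z')\rangle=\langle q,z'\rangle$. Consequently

$$\langle Jg(z),g(z')\rangle=\langle f(z),g(z')\rangle-\langle q,z'\rangle. \tag{4}$$

By (1), this quantity changes sign when $z$ and $z'$ are exchanged.

Let $t_k=\rho(4G)^{-k}$, and let $\nu$ be the number of integers $k\ge0$ with $t_k\ge m(a)$. If $\nu=0$ we are done. Otherwise put $p_k=g(z_{t_k})/t_k$ for $0\le k<\nu$. For $k<l$, Step 2 and (4) yield

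$$\langle Jp_k,p_l\rangle\ge1-2Gt_l/t_k\ge\tfrac12,\qquad\langle Jp_l,p_k\rangle\le-\tfrac12 .$$

Apply Hilbert's inequality in each coordinate, and then the Cauchy–Schwarz inequality:

$$\nu(\log\nu-1)\le\sum_{k<l}\frac1{l-k}\le\sum_{k\ne l}\frac{\langle Jp_k,p_l\rangle}{l-k}\le\pi\nu\|J\|_2(3G)^2 .$$

Thus $\log\nu\le1+54\pi\Lambda^2G^2/\sigma$. Since $m(a)>\rho(4G)^{-\nu}$, the assertion follows. ∎

The next two lemmas concern $\Gamma$-local programs. Write $\Delta=\Gamma(1)$, so that $M$ has norm at most $\Delta$ in both of our norms. For each $\kappa>0$, the sums $\sum_{v'}e^{-\kappa d(v,v')}$ are bounded by a number $\Sigma_\kappa$ depending only on $\Gamma$ and $\kappa$.

A positive vector $\theta$ is a *$\kappa$-weight* if $\theta_v\le e^{\kappa d(v,v')}\theta_{v'}$ for all $v,v'$. For $y\ne0$, the least $\kappa$-weight above the vector $|y|$ of absolute values is

$$(E_\kappa y)_v=\max_{v'}e^{-\kappa d(v,v')}|y_{v'}| .$$

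It satisfies $\|E_\kappa y\|_p\le\Sigma_\kappa^{1/p}\|y\|_p$ for $1\le p\le\infty$.

Part (i) of the following lemma is essentially due to Demko, Moss, and Smith [3]. For injective matrices, results like part (ii) are known [15]. To allow a kernel we use the lemma of Krein, Krasnosel'skii, and Milman [8, Lemma IV.2.3]: if $X,Y$ are subspaces of a finite-dimensional normed space and $\dim X>\dim Y$, then some $y\in X$ has $\|y\|=\operatorname{dist}(y,Y)=1$.

**Lemma 2.** *Let $N$ be a submatrix of the matrix $M$ of a $\Gamma$-local program.*

*(i) Suppose that the nonzero singular values of $N$ are at least $\sigma>0$. There are $C$ and $\kappa_0\in(0,1]$, depending only on $\sigma$ and $\Gamma$, such that every $\kappa_0$-weight $\theta$ and every $y$ satisfy*

$$\langle\theta,|N^\dagger y|\rangle\le C\langle\theta,|y|\rangle,\qquad\text{and}\qquad |y|\le\theta\ \Rightarrow\ |N^\dagger y|\le C\theta. \tag{5}$$

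*(ii) Suppose that $\operatorname{dist}_\infty(\xi,\ker N)\le\gamma\|N\xi\|_\infty$ for all $\xi$. Then the nonzero singular values of $N$ have a positive lower bound depending only on $\gamma$ and $\Gamma$.*

*Proof.* (i) We may assume $\sigma<\Delta$. In the series

$$N^\dagger=\Delta^{-2}\sum_{k\ge0}(I-\Delta^{-2}N^TN)^kN^T,$$

the $k$th term has Euclidean norm at most $(1-\sigma^2/\Delta^2)^k$, and its entries vanish at distances above $2k+1$. Hence $|N^\dagger_{vv'}|\le C'e^{-2\kappa_0d(v,v')}$ for suitable $C'$ and $\kappa_0$. This gives (5) with $C=C'\Sigma_{\kappa_0}$.

(ii) Choose $\kappa>0$ with $\Delta(e^\kappa-1)\le1/(2\gamma)$. Given $\xi\notin\ker N$, put

$$\theta=E_\kappa(N\xi),\qquad N'_{vv'}=\theta_v^{-1}N_{vv'}\theta_{v'},\qquad \xi'_v=\xi_v/\theta_v.$$

Then $\|N'-N\|_\infty\le1/(2\gamma)$ and $0<\|N'\xi'\|_\infty\le1$. The kernels of $N$ and $N'$ have the same dimension. By the lemma just quoted, there is $y\in t\xi'+\ker N'$, for some real $t$, with $\|y\|_\infty=\operatorname{dist}_\infty(y,\ker N)=1$. Thus

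$$|t|\ge\|N'y\|_\infty\ge\frac1\gamma-\frac1{2\gamma}=\frac1{2\gamma}.$$

The vector with coordinates $\theta_vy_v/t$ lies in $\xi+\ker N$ and is bounded in absolute value by $2\gamma\theta$. Hence $\operatorname{dist}_2(\xi,\ker N)\le2\gamma\Sigma_\kappa^{1/2}\|N\xi\|_2$. ∎

Call $(z,w)$ a *complementary pair* if $z\in K$, $w\in K^*$, and $\langle z,w\rangle=0$. Its *residual* is $r=w(z)-w$. The third lemma takes the place of Hoffman's theorem and gives a bound in each coordinate separately. Its first step combines the value-loss argument of turnpike theory [11] with exponential weights of the kind used in optimal control [5]. What makes it work without uniqueness is that directions parallel to $S$ make no quadratic contribution to the weighted estimate.

**Lemma 3.** *Suppose that a $\Gamma$-local program has a solution $z^*$ with $\|z^*\|_\infty\le R$ and $f(z^*)\ge\delta>0$ on $V_+$, and that the nonzero singular values of $A_*$ are at least $\delta$. There are $C$ and $\kappa>0$, depending only on $\delta,R,\Gamma$, with the following property. For each complementary pair $(z,w)$ with $\|z\|_\infty\le R$ and residual $r$, some $\hat z\in S$ satisfies $|z-\hat z|\le CE_\kappa r$.*

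*Proof.* Assume $r\neq0$. The constants below depend only on $\delta,R,\Gamma$, and not on the parameters $\kappa_1,\kappa\le\kappa_0$ that we shall choose. The bounds (5) hold for $M_{\alpha\alpha}^\dagger$ by Lemma 2. They hold trivially for submatrices of $M$, and hence they hold for $L$. Put

$$\xi=z-z^*,\qquad \xi^1=Lg(z),\qquad \xi^0=\xi-\xi^1,\qquad h=(w_\alpha,z_\beta).$$

Then $h\ge0$ is supported on $V_+$, and $g(z)=h+r_\alpha$. By (2), $\xi^0_\beta=0$ and $(M\xi^0)_\alpha=0$. Also $\xi^0_\alpha=\xi_\alpha-M_{\alpha\alpha}^\dagger M_{\alpha\alpha}\xi_\alpha$, so $\|\xi^0\|_\infty\le C$.

*Step 1: bounding $h$.* By complementarity, each coordinate satisfies

$$-\xi_v(w-w^*)_v=z_v^*w_v+w_v^*z_v\ge\delta h_v.$$

Let $\theta$ be a $\kappa_1$-weight, let $\Theta=\operatorname{diag}\theta$, and let $H$ be the symmetric matrix $\Theta M-M\Theta$. Since $w-w^*=M\xi-r$,

$$\delta\langle\theta,h\rangle\le-\tfrac12\langle\xi,H\xi\rangle+2R\langle\theta,|r|\rangle .$$

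The vectors $\xi^0$ and $M\xi^0$ have disjoint supports, so $\langle\xi^0,H\xi^0\rangle=0$. Moreover $|H_{vv'}|\le2\kappa_1\theta_{v'}|M_{vv'}|$. Therefore

$$|\langle\xi,H\xi\rangle|=|\langle\xi+\xi^0,H\xi^1\rangle|\le C\kappa_1\langle\theta,|\xi^1|\rangle\le C_1\kappa_1\langle\theta,h+|r|\rangle .$$

Fix $\kappa_1$ with $C_1\kappa_1\le\delta$. Then $\langle\theta,h\rangle\le C\langle\theta,|r|\rangle$. Taking $\theta=e^{-\kappa_1d(v,\cdot)}$ gives $h_v\le C\Sigma_{\kappa_1/2}(E_{\kappa_1/2}r)_v$.

From now on let $\kappa\le\kappa_1/2$ and $\theta=E_\kappa r$. We have $h+|r|\le C\theta$, so $|\xi^1|\le C\theta$. The point $z^0=z-\xi^1$ has $g(z^0)=0$ and

$$f(z^0)=\big((z-\xi^1)_\alpha,\ (w+r-M\xi^1)_\beta\big)\ge-C_2\theta\quad\text{on }V_+ .$$

*Step 2: restoring the signs.* We move toward $z^*$ by an amount that varies slowly with position. Let $\lambda$ be the $\kappa$-weight $\min\{1,2C_2\theta/\delta\}$. Products with $\lambda$ are taken coordinatewise. Define a vector supported on $\alpha$ by

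$$\eta=\lambda\xi^0-M_{\alpha\alpha}^\dagger M_{\alpha\alpha}(\lambda\xi^0),$$

and put $\hat z=z^0-\eta$. Then $g(\hat z)=0$.

Write $O(\kappa\lambda)$ for a vector bounded coordinatewise by $C\kappa\lambda$. Locality gives $M(\lambda\xi^0)=\lambda M\xi^0+O(\kappa\lambda)$, and $\lambda M\xi^0$ vanishes on $\alpha$. By (5),

$$\eta=\lambda\xi^0+O(\kappa\lambda),\qquad M\eta=\lambda M\xi^0+O(\kappa\lambda).$$

Since $z^0=z^*+\xi^0$, it follows that on $V_+$

$$f(\hat z)=(1-\lambda)f(z^0)+\lambda f(z^*)+O(\kappa\lambda)\ge-(1-\lambda)C_2\theta+(\delta-C_3\kappa)\lambda .$$

Fix $\kappa$ with $C_3\kappa\le\delta/2$. The right side is then non-negative where $\lambda=1$, and also where $\lambda=2C_2\theta/\delta$. Thus $\hat z\in S$, and $|z-\hat z|\le|\xi^1|+|\eta|\le C\theta$. ∎

**Lemma 4.** *In any norm, suppose that $S$ is nonempty and lies in the ball of radius $R$ about the origin. Suppose that $\operatorname{dist}(z,S)\le C\|r\|$ for all complementary pairs with $\|z\|\le R+2$. Then the program is $(1/\gamma,\gamma)$-stable with $\gamma=C(R+2)$.*

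*Proof.* Let $\varepsilon'\le1/\gamma$. Join the old data to the new by a segment, with solution sets $S_\tau$ for $0\le\tau\le1$. A point $z\in S_\tau$ with $\|z\|\le R+2$ gives a complementary pair with $\|r\|\le(R+2)\varepsilon'$. Hence $\operatorname{dist}(z,S)\le\gamma\varepsilon'\le1$, and $\|z\|\le R+1$. Being convex, $S_\tau$ therefore lies in the closed ball of radius $R+1$ as soon as it meets that ball.

The set of $\tau$ for which this happens contains $0$, and it is closed by compactness. It is also open in $[0,1]$. Indeed, by Robinson's theorem at $\tau$, the nearby solution sets are nonempty and lie in the ball of radius $R+2$. So the set contains $1$. ∎

We come to the main theorem.

**Theorem 1.** *For a family of $\Gamma$-local programs, the following are equivalent.*

*(a) There are $\delta>0$ and $R$ such that, for every member:*

- *(a1) $S$ is nonempty, and $\|z\|_\infty\le R$ on $S$;*
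- *(a2) some $z\in S$ has $z_v+w(z)_v\ge\delta$ for all $v\in V_+$;*
- *(a3) the optimal submatrix has no singular value in $(0,\delta)$.*

*(b) The family is uniformly stable in the maximum norm for changes in $b$ and $c$ alone.*

*(c) The family is uniformly stable in the maximum norm.*

*In that case there are positive $\varepsilon,\gamma,\kappa$, common to the family, such that whenever $\varepsilon'\le\varepsilon$ and $z'\in S'$, some $\hat z\in S$ satisfies*

$$|z'_v-\hat z_v|\le\gamma\max_{v'}e^{-\kappa d(v,v')}\varepsilon_{v'}\qquad\text{for all }v. \tag{6}$$

*Here $\varepsilon_v=|q'_v-q_v|+\sum_{v'}|M'_{vv'}-M_{vv'}|$ is the size of the perturbation at $v$.*

*Proof.* Assume (a). Lemma 3, with $R+2$ in place of $R$, supplies the hypothesis of Lemma 4, and (c) follows. For small $\varepsilon'$, each $z'\in S'$ has norm at most $R+1$. The pair $(z',M'z'+q')$ then has $|r_v|\le(R+1)\varepsilon_v$, and Lemma 3 gives (6). Clearly (c) implies (b).

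Assume (b), with $\varepsilon\le1\le\gamma$. Lemma 1(i) gives (a1). Lemmas 1(ii) and 2(ii) give (a3). By Lemma 1(iii) there is $\delta'>0$, common to the family, such that each $v\in V_+$ has a solution $z^v$ with $f(z^v)_v\ge\delta'$. It remains to make one solution serve for all $v$.

Let $s>0$, and let $U\subset V_+$ be a set whose points are at distance at least $2s$ from one another. The functions $\chi_v=\max\{0,1-d(v,\cdot)/s\}$, $v\in U$, have disjoint supports. Put

$$z=z^*+\sum_{v\in U}\chi_v\,(z^v-z^*),\qquad w=w^*+\sum_{v\in U}\chi_v\,(w(z^v)-w^*).$$

Each coordinate is a convex combination of coordinates of solutions. So $z\in K$, $w\in K^*$, $z_\beta=0$, and $w_\alpha=0$. The pair is thus complementary, and $z+w\ge\delta'$ on $U$. Its residual is

$$r_i=\sum_jM_{ij}\sum_{v\in U}(\chi_v(j)-\chi_v(i))(z^v-z^*)_j .$$

The inner sum has at most two nonzero terms, so $\|r\|_\infty\le4\Delta\gamma/s$.

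Now $z$ solves the program with $q-r$ in place of $q$. If $s$ is large enough in terms of $\varepsilon,\gamma,\Delta,\delta'$, then (b) yields $\hat z\in S$ with

$$\|\hat z+w(\hat z)-z-w\|_\infty\le(1+\gamma+\Delta\gamma)\|r\|_\infty\le\delta'/2.$$

Hence $f(\hat z)\ge\delta'/2$ on $U$. A greedy coloring divides $V_+$ into at most $\Gamma(2s)$ such sets $U$. The average of the corresponding solutions satisfies (a2) with the constant $\delta'/(2\Gamma(2s))$. ∎

Inequality (6) gives size-independent error bounds in every $\ell_p$ norm, for perturbations that are small in the maximum norm. It also shows that, in this class of programs, exponential decay of sensitivity needs no hypothesis beyond uniform stability. When the solutions are unique, (a2) and (c) together show that a uniformly stable family keeps its optimal bases under all perturbations of some fixed size.

The growth condition cannot be replaced by sparsity. On a complete binary tree of depth $k$, take free variables, zero costs, and the equations $x_i-0.6\sum_jx_j=0$, where $j$ runs over the children of $i$. Then $S=\{0\}$ and all singular values are at least $1-0.6\sqrt2>0$, so (a) holds. Replacing each right-hand side by $\varepsilon$ moves the root variable by at least $1.2^k\varepsilon$.

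We next drop locality altogether and use the Euclidean norm, as Robinson did.

**Theorem 2.** *A family of programs with $\|A\|_2\le1$ and $\|q\|_2\le1$ is uniformly stable in the Euclidean norm if and only if there are $\delta>0$ and $R$ such that, for every member:*

- *$S$ is nonempty, and $\|z\|_2\le R$ on $S$;*
- *$m(a)\ge\delta$ for every Euclidean unit vector $a\ge0$ supported on $V_+$;*
- *the optimal submatrix has no singular value in $(0,\delta)$.*

*Moreover, if a program so normalized is $(\varepsilon,\gamma)$-stable with $\varepsilon\le1\le\gamma$, then, with an absolute constant $C$,*

$$\#V_+\le(1+\dim S)\,\varepsilon^{-2}\exp(\exp(C\gamma^3)). \tag{7}$$

*Proof.* All norms here are Euclidean. Necessity follows from Lemma 1 with $\Lambda=1$ and, by part (ii), $\sigma=1/\gamma$.

For (7), let $\Pi$ be the orthogonal projection onto the span of $f(S)$. Its trace is at most $1+\dim S$. Since $\|f(z)\|\le3\gamma$ on $S$, the coordinate vector $a$ of any $v\in V_+$ has $m(a)\le3\gamma\|\Pi a\|$. Square, sum over $v$, and apply Lemma 1(iii).

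For sufficiency we verify the hypothesis of Lemma 4. Let $(z,w)$ be complementary with $\|z\|\le R+2$. We may assume $\|r\|\le1$, since $\operatorname{dist}(z,S)\le2R+2$. Put $h=(w_\alpha,z_\beta)$. Every $\tilde z\in S$ satisfies

$$\langle h,f(\tilde z)\rangle=-\langle z-\tilde z,w-w(\tilde z)\rangle=\langle z-\tilde z,r\rangle .$$

Hence $\delta\|h\|\le(2R+2)\|r\|$. The point $z^0$ of (2) is therefore within $C\|r\|$ of $z$, where $C$ depends only on $\delta$ and $R$. Likewise the negative part $y$ of $f(z^0)$ on $V_+$ has $\|y\|\le C\|r\|$. If $y=0$, then $z^0\in S$.

Otherwise some $\tilde z\in S$ has $f(\tilde z)\ge\delta y/\|y\|$ on $V_+$. For if not, we could separate $\delta y/\|y\|$ from the closed convex set of vectors in $\mathbb R^{V_+}$ dominated by points of $f(S)$, and so obtain a unit vector $a\ge0$ with $m(a)<\delta$. The point $(\delta z^0+\|y\|\tilde z)/(\delta+\|y\|)$ lies in $S$, and its distance from $z$ is at most a constant multiple of $\|r\|$. ∎

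By (7), no family of normalized programs with unique primal and dual solutions and an unbounded number of inequalities is uniformly stable in the Euclidean norm.

One might suspect that the double exponential in Lemma 1 is a defect of its proof. The following example shows that it is not.

**Theorem 3.** *There is an absolute constant $C$ such that, for each $n\ge2$, some program with $\|A\|_2\le1$ and $\|q\|_2\le1$ has a unique solution, is $(1/\gamma,\gamma)$-stable in the Euclidean norm with $\gamma=C\log^2n$, and has $m(a)\le2^{-n}$ for a coordinate vector $a$.*

*Proof.* Take $P=Q=\mathbb R^n_+$ and

$$A_{ij}=\frac1{i-j+1/2},\qquad c_i=-b_i=2^{-i}.$$

Since $q>0$, we have $S=\{0\}$, and the least coordinate margin is $2^{-n}$. We normalize the data at the end.

For $y\in\mathbb R^n_+$, extended by zero to all integers, put

$$F_y(\tau)=\sum_j\frac{y_j}{\tau-j},\qquad p_l=\sum_{j\ne l}\frac{y_j}{l-j},\qquad s=\sum_ly_l\big(|F_y(l+\tfrac12)|+|F_y(l-\tfrac12)|\big).$$

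By antisymmetry, $\langle y,p\rangle=0$, and the sum defining $s$ vanishes if the absolute values are removed. With a superscript minus denoting the negative part, we therefore have

$$s=2\sum_ly_l\big(F_y(l+\tfrac12)^-+F_y(l-\tfrac12)^-\big). \tag{8}$$

We claim that

$$\|y\|^2\le Cs\log^2n. \tag{9}$$

The sequence $h_l=F_y(l+\frac12)-p_l$ equals $2(y-\mu*y)$, where $\mu_k=1/(2k(2k+1))$ for $k\neq0$ and $\mu_0=0$. This $\mu$ is a probability distribution, so $\|\mu*y\|\le\|y\|$. It follows that $\|A\|\le\pi+4$, and also that $\|h\|^2\le4\langle y,h\rangle\le4s$. Hence

$$\sum_l y_l|p_l|\le s+2\|y\|\sqrt s.$$

Partial fractions give a discrete form of Cotlar's identity [2]:

$$F_y(\tau)^2=\sum_l\frac{y_l^2}{(\tau-l)^2}+2\sum_l\frac{y_lp_l}{\tau-l}.$$

Put $\tau=j+\frac12$. If $|F_y(\tau)|\le y_j$, the identity gives $3y_j^2\le2\sum_ly_l|p_l|/|\tau-l|$. If not, then $y_j^2\le y_j|F_y(\tau)|$. Summing over $1\le j\le n$, we obtain

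$$\|y\|^2\le s+C(s+2\|y\|\sqrt s)\log n,$$

which proves (9).

Now let $(z,w)$ be a complementary pair with $z=(x,u)$ and $\|z\|\le2$. Then $\langle q,z\rangle=\langle z,r\rangle$ and $(Mz)^-\le q+|r|$. The coordinates of $Mz$ are $F_u(l-\frac12)$ and $F_x(l+\frac12)$, for $1\le l\le n$. These account for all terms of (8) for $y=x$ and $y=u$ except two. For those two we have $F_u(n+\frac12)\ge0$ and $x_1|F_x(\frac12)|\le Cx_1\le2C\langle q,z\rangle$.

Neighboring entries of $c$, and of $b$, differ by a factor of two. So (8) and (9) yield

$$\|z\|^2\le C\big(\langle q,z\rangle+\|z\|\,\|r\|\big)\log^2n\le2C\|z\|\,\|r\|\log^2n .$$

Divide all the data by $8$ and apply Lemma 4 with $R=0$. ∎

Theorem 1 places conditions on every member of a family. In the next section we reduce them, for a stationary production model, to a test on the data of one period.

## 2. STABILITY FOR A MULTI-PERIOD ACTIVITY-ANALYSIS MODEL

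Consider a firm that runs activities at levels $x_t$ in each period $t$ of a repeating cycle of length $T$. Activities started in period $t$ cost $\langle c,x_t\rangle$ and yield the net output $A_kx_t$ in period $t+k$, for $0\le k\le\ell$, where $\ell\ge1$. The requirement in each period is $b$. The firm's problem is

$$\min\sum_t\langle c,x_t\rangle,\qquad\sum_{k=0}^{\ell}A_kx_{t-k}-b\in Q^*,\quad x_t\in P\qquad(t\in\mathbb Z/T\mathbb Z). \tag{10}$$

Here $P$, $Q$, $b$, and $c$ refer to a single period. We take $T>2\ell$ and let $d$ be the cyclic distance between periods divided by $\ell$. After a common rescaling of the data, these programs are $\Gamma$-local with $\Gamma$ of linear growth.

For complex $\zeta$ of modulus one, put $A(\zeta)=\sum_kA_k\zeta^{-k}$. The *steady-state program* has data $A(1),b,c$. When it is solvable, let $A_*(\zeta)$ consist of the rows and columns of $A(\zeta)$ that form its optimal submatrix.

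**Theorem 4.** *The programs (10), for $T>2\ell$, are uniformly stable in the maximum norm if and only if:*

*(i) the steady-state program has nonempty and bounded primal and dual optimal sets;*

*(ii) for each $|\zeta|=1$, the rows of $A(\zeta)$ belonging to equations are linearly independent, and so are the columns belonging to free variables;*

*(iii) the rank of $A_*(\zeta)$ is constant on the circle $|\zeta|=1$.*

*Proof.* The time average of a solution of (10) and its dual solves the steady-state program. Conversely, a steady-state solution repeated in every period solves (10) and its dual. So (i) is necessary, and we assume it.

Let $z^*$ be a strictly complementary steady-state solution, with partition $(\alpha,\beta)$. Repeating $z^*$ verifies (a2) for all $T$ and shows that each period has this same partition. Let $M(\zeta)$ be formed from $A(\zeta)$ as $M$ was from $A$, with the conjugate transpose in place of the transpose.

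By the discrete Fourier transform, the singular values of the optimal submatrix of (10) are those of $A_*(\zeta)$ at the $T$th roots of unity. Let $j$ be the largest rank of $A_*(\zeta)$ on the circle. If $j=0$, then (a3) and (iii) both hold. Otherwise the $j$th largest singular value is continuous in $\zeta$. It has only finitely many zeros, because minors are polynomials in $\zeta^{-1}$. Since roots of unity are dense, (a3) holds exactly when there are no such zeros, that is, when (iii) holds. By Theorem 1, it remains to prove that under (i) and (iii), condition (a1) is equivalent to (ii).

Suppose that (ii) fails. Then $M(\zeta_0)\xi=0$ for some $\zeta_0$ and some $\xi$ supported on the free coordinates, with $\operatorname{Re}\xi\ne0$. By (iii) the kernel of $M_{\alpha\alpha}(\zeta)$ varies continuously, so it contains vectors $\xi(\zeta)$ tending to $\xi$ as $\zeta\to\zeta_0$. Both $M(\zeta)\xi(\zeta)$ and the sign-constrained coordinates of $\xi(\zeta)$ tend to zero. For any $\lambda>0$, the sequence

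$$z_t=z^*+\lambda\operatorname{Re}(\zeta^t\xi(\zeta))$$

is therefore a solution when $\zeta^T=1$ and $\zeta$ is close enough to $\zeta_0$. Thus (a1) fails.

Suppose that (ii) holds. In the rest of this proof, $|\cdot|$ is the $\ell_1$ norm of a one-period vector. Consider the closed cone of one-period pairs $(\bar z,\bar w)\in K\times K^*$ with $\bar z_\beta=0$ and $\bar w_\alpha=0$. By (i), no nonzero pair in it has $M(1)\bar z=\bar w$, since $z^*+\lambda\bar z$ would then be a solution for all $\lambda>0$. By compactness, $|\bar z|+|\bar w|\le C|M(1)\bar z-\bar w|$ on this cone.

Take any $T$-period solution $(z_t)$, with slacks $(w_t)$ and sign-constrained parts $(y_t)$. Apply the last inequality to $\bar z=\sum\theta_tz_t$ and $\bar w=\sum\theta_tw_t$, where $\theta_t=e^{-\kappa d(t,t_0)}$ and $\kappa\le1$. Non-negative coordinates do not cancel, so

$$\sum\theta_t(|y_t|+|w_t|)\le C\sum\theta_t(1+\kappa|z_t|).$$

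By (ii), the columns of the $T$-period matrix $M$ that belong to free coordinates form an injective matrix $N$, with singular values bounded below independently of $T$. The free part of $z$ is $N^\dagger(w-q-My)$. For $\kappa\le\kappa_0$, Lemma 2(i) now gives

$$\sum\theta_t|z_t|\le C\sum\theta_t(1+\kappa|z_t|),$$

with $C$ independent of $\kappa$, $t_0$, and $T$. Fix $\kappa$ with $C\kappa\le\frac12$. Then $|z_{t_0}|\le2C\Sigma_\kappa$, which is (a1). ∎

When all activity levels are non-negative and all requirements are inequalities, (ii) is void. Condition (i) is then Robinson's condition for the steady state: the firm can exceed its requirements, and no nonzero plan with non-negative output has non-positive cost.

Condition (iii) is the new one. A vector in the kernel of $A_*(\zeta)$ is a way for the optimal activities to oscillate at frequency $\zeta$ without affecting cost or any binding requirement. Such freedom does no harm when there is equally much of it at every frequency. It does harm when an extra oscillation exists at an isolated frequency, because small disturbances at nearby frequencies then resonate with it.

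For example, with unit costs and the requirements $x_t+\lambda x_{t-1}\ge1$, where $\lambda\ge0$, the model is uniformly stable exactly when $\lambda\neq1$. With two activities of unit cost and the requirements $x_t+y_{t-1}\ge1$, it is uniformly stable, although its optimal set has dimension $T$. The role of unit roots as an obstacle to convergence is familiar in turnpike theory [11]. Theorem 4 gives the exact form of that obstacle for stability when optimal plans are not unique.

Lemma 3 also yields a turnpike statement for any family satisfying Theorem 1, stationary or not. Suppose that $z\in K$ has $\|z\|_\infty\le R'$ and satisfies the optimality conditions at each index in a set $U$, such as the interior of a planning window. Put $w=w(z)$ on $U$ and $w=0$ elsewhere. The residual is bounded and vanishes on $U$. Hence some solution $\hat z$ of the entire program satisfies

$$|z_v-\hat z_v|\le Ce^{-\kappa\,d(v,V\setminus U)}\qquad\text{for all }v,$$

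where $C$ and $\kappa$ depend only on $R'$ and the family.

## 3. CONCLUSION

Bounded optimal sets make a single linear program stable. In the two settings treated here, stability that does not deteriorate with size requires exactly two further attributes: a uniform margin of strict complementarity, and a uniform gap between zero and the other singular values of the optimal submatrix. Exact degeneracy is compatible with both. What they exclude is near-degeneracy, in the form of a margin or a singular value that is positive but arbitrarily small. For local programs the same conditions make the influence of a data error decay exponentially with distance.

The quantitative picture is not complete. In the Euclidean norm, Lemma 1 and Theorem 3 show that the least margin is doubly exponentially small in a power of $\gamma$, but they leave that power between $1/2$ and $3$. The example in Theorem 3 is dense, and we do not know the best bound for local programs. Finally, the finite test of Theorem 4 covers only stationary cyclic models, and we have no characterization in the maximum norm for networks of exponential growth.
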